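# A THREE-HALVES LAW FOR SELF-INTERESTED PREFERENTIAL G-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage preferential design, each prompt chooses the response distribution that minimizes its own largest prediction variance, ignoring all other prompts. The design value can then be quadratic in the feature dimension $d$, whereas joint design attains $d$. We ask how much of this gap remains when each prompt takes the pooled data into account but still optimizes only for itself. With $m$ prompts and the budget placed on the worst-served ones, we prove that every equilibrium has value at most $d(1+\sqrt{\min\{m,d\}})/2$. This value is attained whenever $m\ge d$ or $m$ divides $d$. Pooling can also be harmful: on a family built from electrical networks, two-stage design is linear while every sign-balanced equilibrium has order $d^{3/2}$. Finally, suppose a planner funds prompts one at a time and chooses all batch sizes. The optimal worst-case value is then $\Theta(d\log d)$, so scheduling removes the polynomial loss but cannot restore linear scaling.

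## 1 INTRODUCTION

A preference dataset is designed at two levels: a budget is split across prompts, and a sampler proposes responses at each prompt. For a $d$-dimensional linear reward, the G-criterion scores the design by its largest prediction variance. Kim et al. (2026) optimize each sampler in isolation, then allocate prompts, and obtain value at most $d^2$. Anonymous (2026) shows that this order is attained on a signed-axis family where joint design has value $d$.

An isolated prompt differs from a joint designer in two ways. It does not know which directions the other prompts cover, and it does not care about their responses. The signed-axis family exploits only the first difference. Once a prompt in that family accounts for the others' data, it is content with its role in the joint optimum. This raises our question: **what is the cost of local objectives when information is no longer local?**

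We show that it is the square root of the two-stage loss factor. A prompt favors directions that few others cover and neglects directions shared by many. Sequential funding corrects most of this behavior, but a logarithmic loss is unavoidable.

| A sampler minimizes | It accounts for | Worst-case value |
|---|---|---|
| its own loss | no other data | $\Theta(d^2)$ (known) |
| its own loss | all other data, in equilibrium | $d(1+\sqrt d)/2$ |
| its own loss | all earlier data, under the best schedule | $\Theta(d\log d)$ |
| the global loss | all data | $d$ (known) |

We make three contributions.

(1) **Exact equilibrium value.** We determine the worst equilibrium value, including its constant and its dependence on the number of prompts.

(2) **Harmful pooling.** We construct instances where all sign-balanced equilibria are worse than two-stage design by a factor of order $\sqrt d$.

(3) **Optimal scheduling.** We give a planner with value $O(d\log d)$, and a matching lower bound for every schedule and every tie-breaking rule.

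Section 2 reviews earlier work. Sections 3–5 present the three results, Section 6 converts them into comparison counts, and Section 7 states their limits. The appendices contain full proofs.

## 2 RELATED WORK

**Optimal experimental design.** The benchmark $d$ comes from Kiefer & Wolfowitz (1960). Our planner uses the log-determinant potential of Wynn (1970), although it cannot choose the design points. For a fixed context distribution, Ruan et al. (2021) bound the average worst variance by $d^2$ for contextwise G-optimal sampling and by $O(d\log d)$ for a centrally chosen policy.

**Strategic data collection.** The closest work is Huang et al. (2023), whose agents pay per sample and optimize their own criterion under pooled information. Their Proposition 4.2 shows that equilibria are efficient for the D-criterion and can be inefficient for the G-criterion, without quantifying the loss. Blum et al. (2021) study agents who collect the least data that meets an accuracy target. They prove an $\Omega(\sqrt m)$ price of stability for linear and coverage utilities, with each agent choosing only a sample size. Our equilibrium is the analogue of theirs for agents who also choose what to sample. Gast et al. (2020) study regression games with a common estimation cost.

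**Inefficiency of equilibria.** Our upper bound tests a first-order equilibrium condition against a suitable deviation and completes a square. This approach is standard in selfish routing (Roughgarden & Tardos, 2002; Correa et al., 2008).

**The remaining gap.** The two-stage bounds concern samplers that ignore other data, and the inefficiency result for strategic G-optimal design is qualitative. We know of no earlier sharp rate for informed, self-interested G-optimal samplers, whether they act simultaneously or sequentially.

## 3 EQUILIBRIUM DESIGN

### 3.1 Setup and best responses

There are $m$ prompts. Prompt $x$ has a finite set $K_x\subset\mathbb R^d$ of response features, whose differences span a subspace $D_x$. We assume that the $D_x$ together span $\mathbb R^d$. A sampler $\pi\in\Delta(K_x)$ has covariance $\Sigma_\pi$, and $\mathcal C_x$ is the convex hull of these covariances.

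For an information matrix $V\succ0$, the loss of prompt $x$ and the global loss are
$$L_x(V):=\min_{c}\max_{y\in K_x}(y-c)^\top V^{-1}(y-c)=\max_{M\in\mathcal C_x}\operatorname{tr}(V^{-1}M),\qquad L(V):=\max_xL_x(V).\tag{1}$$
The second expression follows from the minimax theorem. For singular $V$, set $L_x(V):=\lim_{\varepsilon\downarrow0}L_x(V+\varepsilon I)$, which is finite exactly when $D_x\subseteq\operatorname{range}V$.

The center $c$ removes the unidentifiable offset at each prompt. Anonymous (2026) centers at the sampler's mean, which multiplies the loss by a factor between 1 and 4. Our exact constant is the same under that convention (Appendix B).

A sampler is a **best response** to outside information $B\succeq0$ and budget $w>0$ if it minimizes $L_x(B+w\Sigma_\pi)$. The first stage of two-stage design is the case $B=0$.

**Lemma 1.** *Let $V=B+w\Sigma_\pi$ have pseudoinverse $H$. Then $\pi$ is a best response if and only if $L_x(V)<\infty$ and some $M\in\mathcal C_x$ satisfies*
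$$\operatorname{tr}(HM)=L_x(V),\qquad \operatorname{tr}(HMHS)\le\operatorname{tr}(HMH\Sigma_\pi)\quad\text{for all }S\in\mathcal C_x.\tag{2}$$
*In that case, $N:=wH^{1/2}MH^{1/2}$ and $P:=wH^{1/2}\Sigma_\pi H^{1/2}$ obey*
$$\operatorname{tr}N^2\le\operatorname{tr}(NP)\le\operatorname{tr}P^2\le\operatorname{tr}P.\tag{3}$$

*Proof sketch.* Condition (2) is first-order optimality. The prompt could sample its own hardest responses, so $S=M$ is an allowed deviation. This yields (3).

We call $M$ a *certificate*. The matrix $N$ describes what the prompt needs, and $P$ describes what it supplies.

### 3.2 Exact value of the worst equilibrium

A design consists of a prompt marginal $\mu$ and samplers $\pi_x$ with $V=\sum_x\mu_x\Sigma_{\pi_x}\succ0$. Its value is $L(V)$. It is an **equilibrium** if every prompt with $\mu_x>0$ satisfies:

1. $\pi_x$ is a best response to $(V-\mu_x\Sigma_{\pi_x},\,\mu_x)$;
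2. $L_x(V)=L(V)$.

Every design has $L(V)\ge\sum_x\mu_x\operatorname{tr}(V^{-1}\Sigma_{\pi_x})=d$, and maximizing $\log\det V$ attains $d$. The joint optimum therefore satisfies condition 2, and only self-interest can exclude it. Up to scaling, equilibria are exactly the profiles in which each prompt buys the least data that brings its own loss to a common target (Appendix A).

**Theorem 2.** *Every instance has an equilibrium, and every equilibrium satisfies*
$$\boxed{L(V)\le\frac d2\Big(1+\sqrt{\min\{m,d\}}\Big).}\tag{4}$$
*If $m\ge d$ or $m$ divides $d$, equality holds at an equilibrium of an instance with $D_x=\mathbb R^d$ for all $x$. The price of anarchy in dimension $d$ is therefore exactly $(1+\sqrt d)/2$.*

*Proof sketch.* By (3), $N_x$ lies in the Frobenius ball whose diameter joins $0$ to $P_x$. We maximize the trace over this ball and sum using $\sum_xP_x=I$. The maximizers determine the extremal instance.

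The corresponding two-stage bound is $d\min\{m,d\}$ (Anonymous, 2026, Section 4.1). One might try to improve (4) by keeping the second stage of that protocol in place of condition 2. Doing so removes every guarantee.

**Proposition 3.** *If condition 2 is replaced by the requirement that $\mu$ minimize $L$ for the given samplers, the value is unbounded already for $d=m=2$.*

*Proof.* Let $K_1=\{\pm e_1,\pm e_2\}$ and $K_2=\{\pm\rho e_2\}$ with $0<\rho<1$. Sample uniformly from $\pm e_1$ and $\pm\rho e_2$, respectively. Then $L=\max\{1/\mu_1,1/(\rho^2\mu_2)\}$, whose minimum $1+\rho^{-2}$ occurs when $V$ is a multiple of $I$. The matrices $e_1e_1^\top$ and $\rho^2e_2e_2^\top$ certify both best responses. ∎

## 4 A NETWORK FAMILY WHERE POOLING HURTS

Theorem 2 leaves open whether one could always select a good equilibrium. We now give an obstruction to this.

Fix $n\ge2$ and $d=2n$. Index the coordinates by private vertices $p_1,\dots,p_n$ and public vertices $q_1,\dots,q_n$. Prompt $i\in[n]$ has responses
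$$K_i=\{\pm(e_{p_i}-e_{q_j}):j\in[n]\}\cup\{\pm6e_{p_i}\}.\tag{5}$$

A sampler is *sign-balanced* if it gives $y$ and $-y$ equal mass. Balancing a sampler can only increase its covariance, so this restriction costs no prompt anything.

**Theorem 4.** *The family (5) has a sign-balanced equilibrium, and every such equilibrium satisfies*
$$\boxed{L(V)\ge\frac{n\sqrt{n-1}}{144}=\Omega(d^{3/2}).}$$
*The two-stage design on the same family has value at most $55d$.*

*Proof sketch.* The matrix $V$ is a grounded graph Laplacian. A maximum principle shows that a prompt samples a public edge only if that edge is among its hardest responses. Strict concavity of $\log\det$ then forces it to spread its public mass uniformly. Such thinly spread sampling competes with $\pm6e_{p_i}$ only when the total public mass is $O(n^{-1/2})$.

## 5 SEQUENTIAL ALLOCATION

Start with $V_0=0$. At step $t$, a planner selects a prompt and a budget $w_t>0$. That prompt plays a best response $\pi_t$ to $(V_{t-1},w_t)$, and $V_t=V_{t-1}+w_t\Sigma_{\pi_t}$. Prompts may be revisited, and the planner may adapt to their choices.

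A finite schedule with total budget $W$ and final matrix $V$ has value $W L(V)=L(V/W)$. No labels are used, so the schedule can be computed first and rescaled to the available budget.

**Theorem 5.** *On every instance, some planner attains value at most $8d\lceil\log_2 4d\rceil$, however the prompts break ties.*

*Proof sketch.* If doubling a budget would substantially lower a prompt's loss, then (3) forces its best response to substantially raise $\log\det V$. One of $O(\log d)$ dyadic budgets has this property.

**Theorem 6.** *For $d=(r+1)200^r$ with $r\ge1$, there is an instance on which every schedule, under every choice of best responses, has value at least $d(r+1)/32$. The optimal worst-case value of sequential allocation is therefore*
$$\boxed{\Theta(d\log d).}$$

*Proof sketch.* Prompts are the leaves of a tree whose nodes carry blocks of coordinates. An efficient design covers all $r+1$ levels at once. A self-interested prompt reaches a high node only when its lower nodes are much better covered. Each unit of budget is then useful at only a constant number of levels.

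## 6 COMPARISON COMPLEXITY

Rescale the features to norm at most one. Draw a prompt, or a step of the schedule, in proportion to its budget. Then draw two independent responses and a Bradley–Terry label with parameter $\|\theta\|_2\le R$.

Proposition 21 of Anonymous (2026) concerns a fixed design whose largest mean-centered leverage is $F$. For all sufficiently small $\varepsilon$, at most $F/(8\varepsilon^2)$ comparisons leave every estimator with worst-case mean-squared error at least $3\varepsilon^2/8$ on some centered score. Since $F$ is at least the design value, the designs in Theorems 4 and 6 need $\Omega(d^{3/2}/\varepsilon^2)$ and $\Omega(d\log d/\varepsilon^2)$ comparisons, respectively.

Conversely, a normalized design has Fisher information at least $2\sigma'(2R)V$, where $\sigma$ is the logistic function. The asymptotic variance of each maximum-likelihood score difference is thus at most $2L(V)/\sigma'(2R)$ divided by the sample size.

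## 7 CONCLUSION

Giving locally optimizing prompts access to the pooled data changes the worst-case value from order $d^2$ to exactly $d(1+\sqrt d)/2$, and can make individual instances much worse. Optimal scheduling lowers the worst-case value to order $d\log d$ and no further.

The instances in Theorems 4 and 6 have prompts that span proper subspaces, unlike the extremal instance in Theorem 2. We do not determine the best value for a planner who commits to one marginal and then lets the prompts respond simultaneously.

## A BEST RESPONSES

By (1), $L_x$ is convex, nonincreasing, lower semicontinuous, and homogeneous of degree $-1$. The law of total variance makes $\pi\mapsto\Sigma_\pi$ concave in the semidefinite order. Hence each element of $\mathcal C_x$ is dominated by some $\Sigma_\pi$. Best responses exist by compactness, and their loss is finite because a full-support sampler has finite loss.

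**Proof of Lemma 1.** Work in the subspace $\operatorname{range}B+D_x$, on which $V$ is invertible when the loss is finite. Let $\mathcal M$ be the compact convex set of $M\in\mathcal C_x$ with $\operatorname{tr}(HM)=L_x(V)$. For $M\in\mathcal M$ and $V'\succeq0$ on this subspace, convexity of $A\mapsto\operatorname{tr}(MA^{-1})$ gives
$$L_x(V')\ge L_x(V)-\operatorname{tr}\big(HMH(V'-V)\big).\tag{6}$$
Singular $V'$ are covered by taking a limit. Thus (2) is sufficient.

Conversely, a best response minimizes $L_x(B+wS)$ over $S\in\mathcal C_x$. Danskin's formula for the directional derivative gives
$$\min_{S\in\mathcal C_x}\max_{M\in\mathcal M}\operatorname{tr}\big(HMH(\Sigma_\pi-S)\big)\ge0.$$
The expression is affine in each variable, so the minimax theorem supplies one $M$ satisfying (2).

Taking $S=M$ gives $\operatorname{tr}N^2\le\operatorname{tr}(NP)$. Cauchy–Schwarz then gives $\|N\|_F\le\|P\|_F$, and hence $\operatorname{tr}(NP)\le\operatorname{tr}P^2$. Finally, $w\Sigma_\pi\preceq V$ implies $0\preceq P\preceq I$. ∎

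**Lemma 7.** *Suppose $K_x=-K_x$. Every certificate equals $\mathbb E_\nu yy^\top$ for a distribution $\nu$ on responses of leverage $y^\top Hy=L_x(V)$. Every sampled response maximizes*
$$\psi(z):=z^\top HMHz=\mathbb E_\nu(z^\top Hy)^2\quad\text{over }z\in K_x.$$

*Proof.* Each $zz^\top$ with $z\in K_x$ belongs to $\mathcal C_x$, so all leverages are at most $L_x(V)$. Some $\nu$ satisfies $M\preceq\mathbb E_\nu yy^\top$, and therefore
$$L_x(V)=\operatorname{tr}(HM)\le\mathbb E_\nu y^\top Hy\le L_x(V).$$
Since $H$ is positive definite on $D_x$, equality proves the first claim. The second follows from
$$\max\psi\le\operatorname{tr}(HMH\Sigma_\pi)\le\mathbb E_\pi\psi.\qquad∎$$

**The common-target formulation.** Multiply an equilibrium's budgets by $L(V)$, so that all losses are at most one and funded prompts have loss one. By (2) and (6), lowering a budget from $w$ to $w'$ leaves loss at least $1+(w-w')\operatorname{tr}(HMHM)>1$. Conversely, a funded prompt that could achieve loss below one could also meet the target with a slightly smaller budget.

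## B PROOF OF THEOREM 2

**Upper bound.** Apply Lemma 1 to each funded prompt and put $t_x=\operatorname{tr}P_x$. Then $\sum_xt_x=d$ and $\operatorname{tr}N_x=\mu_xL(V)$. The first inequality in (3) is equivalent to
$$\|N_x-P_x/2\|_F\le\|P_x\|_F/2.$$
Since $\operatorname{tr}A\le\sqrt d\,\|A\|_F$ and $\|P_x\|_F\le\min\{t_x,\sqrt{t_x}\}$,
$$\mu_xL(V)\le\frac{t_x}2+\frac{\sqrt d}2\min\{t_x,\sqrt{t_x}\}.$$
The minima sum to at most $\min\{d,\sqrt{md}\}$, which proves (4).

**Existence.** Put $V_\varepsilon=\varepsilon I+\sum_x\mu_x\Sigma_{\pi_x}$. Map $(\mu,\pi)$ to the set of $(\mu',\pi')$ such that $\mu'$ maximizes $\sum_x\mu'_xL_x(V_\varepsilon)$ and each $\pi'_x$ minimizes its own loss with the other variables fixed. The losses are continuous, and each is convex in its own sampler. Kakutani's theorem gives a fixed point.

The upper-bound proof applies at this point, with $\sum_xt_x\le d$, so $L(V_\varepsilon)\le d^{3/2}$. Consequently $d^{3/2}V_\varepsilon$ dominates the average of the uniform samplers' covariances, a fixed positive definite matrix. As $\varepsilon\downarrow0$, take a subsequence along which the marginals, samplers, and certificates converge. The limit has $V\succ0$ and satisfies (2) and condition 2 at every funded prompt.

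For symmetric response sets, the same argument runs within the sign-balanced samplers, since these always include a best response.

**Equality.** Suppose $m$ divides $d$. Split the coordinates into $m$ equal blocks with projections $\Pi_i$, and define
$$M_i=\frac m2\Pi_i+\frac{\sqrt m}2I,\qquad K_i=\{\pm\sqrt d\,e_j:j\text{ in block }i\}\cup\{M_i^{1/2}s:s\in\{\pm1\}^d\}.$$
Let $\mu$ be uniform and let each prompt sample its axis responses uniformly. Then $\Sigma_{\pi_i}=m\Pi_i$ and $V=I$.

The responses $M_i^{1/2}s$ have covariance $M_i$ under uniform sampling. Their squared norm is $\operatorname{tr}M_i=d(1+\sqrt m)/2\ge d$, so every prompt has this loss. Moreover, every $z\in K_i$ satisfies
$$z^\top M_iz=\frac{d(m+\sqrt m)}2=\operatorname{tr}M_i^2=\operatorname{tr}(M_i\Sigma_{\pi_i}).$$
Covariances are dominated by second moments, so $M_i$ satisfies (2). For $m>d$, take the instance with $d$ prompts, duplicate prompts, and split their weights. The certificates are unchanged. ∎

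**Centering at the sampler's mean.** Suppose a prompt's loss is instead centered at $c=\mathbb E_\pi y$. The argument of Lemma 1 gives a distribution $\nu$ on the hardest responses whose average loss has nonnegative derivative in every feasible direction. Put $u=\mathbb E_\nu(y-c)$ and $M=\mathbb E_\nu(y-c)(y-c)^\top$. In the direction $\nu-\pi$, this derivative is
$$-2u^\top Hu-w\operatorname{tr}\big(HMH(M-\Sigma_\pi)\big).$$
Hence $\operatorname{tr}N^2\le\operatorname{tr}(NP)$, and (4) follows as before. The extremal design remains an equilibrium, because its losses are unchanged and the loss of a deviation can only increase.

## C PROOF OF THEOREM 4

Existence was shown in Appendix B. Fix a sign-balanced equilibrium and write $H=V^{-1}$, $L=L(V)$, $y_{ij}=e_{p_i}-e_{q_j}$, and $z_i=6e_{p_i}$. Then
$$V=\sum_{i,j}c_{ij}\,y_{ij}y_{ij}^\top+\sum_ib_i\,e_{p_i}e_{p_i}^\top,\qquad s_i:=\sum_jc_{ij},\qquad\mu_i=s_i+b_i/36.$$
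This is the Laplacian of a network grounded at an extra vertex $o$, with conductances $c_{ij}$ on $p_iq_j$ and $b_i$ on $p_io$. Since $V\succ0$, the network is connected. Every prompt is therefore funded and has loss $L$. Call $i$ *active* if $s_i>0$. We use the elementary rules for effective resistance (Doyle & Snell, 1984).

**Step 1: sampled public edges have leverage $L$.** Fix $i$ and take $\nu,\psi$ from Lemma 7. With $e_o=0$, define
$$U(v)=\mathbb E_{y\sim\nu}\big((e_{p_i}-e_v)^\top Hy\big)^2.$$
Then $U(p_i)=0$, $U(q_j)=\psi(y_{ij})$, and $36U(o)=\psi(z_i)$.

Let $Z$ be the set of endpoints, other than $p_i$, of edges in the support of $\nu$. Each potential $Hy$ is harmonic away from the endpoints of $y$, so $U$ is subharmonic outside $Z\cup\{p_i\}$. Also, $U$ is positive on $Z$. By the maximum principle, it attains its maximum on $Z$.

If $c_{ij}>0$, then $y_{ij}$ maximizes $\psi$, so $q_j$ is a global maximizer of $U$. Its neighbor $p_i$ has a strictly smaller value, so $U$ is not subharmonic at $q_j$. Hence $q_j\in Z$, which gives $y_{ij}^\top Hy_{ij}=L$.

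**Step 2: public mass is uniform.** The derivative of $\log\det V$ in $c_{ij}$ is $y_{ij}^\top Hy_{ij}\le L$. By Step 1, $(c_{ij})$ satisfies the first-order conditions for maximizing $\log\det V$ with all $s_i,b_i$ fixed. The maximizer is unique, because $\log\det$ is strictly concave and $V$ determines $(c_{ij})$. Symmetry among the public vertices gives $c_{ij}=s_i/n$.

**Step 3: reduction to a hub.** Put $X=\sum_is_i>0$, $\bar e=\frac1n\sum_je_{q_j}$, and $\bar y_i=e_{p_i}-\bar e$. Let $\Pi_0$ project onto the zero-sum vectors in the public coordinates. Then $V$ splits orthogonally as
$$V=\sum_i\big(s_i\bar y_i\bar y_i^\top+b_ie_{p_i}e_{p_i}^\top\big)+\frac Xn\Pi_0.$$
The first part describes the network with all public vertices merged into a hub. Thus $R_i:=\bar y_i^\top H\bar y_i$ is the resistance from $p_i$ to the hub, and
$$y_{ij}^\top Hy_{ij'}=R_i+\frac{n\mathbf 1\{j=j'\}-1}{X}.\tag{7}$$
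Set $A=(n-1)/X$ and $R=L-A$. All prompts have $R_i\le R$, with equality for active ones. Some prompt has $\mu_i\le1/n$, and $R_i\ge1/(s_i+b_i)\ge1/(36\mu_i)$. Therefore
$$R\ge n/36.\tag{8}$$

**Step 4: the incentive to sample public edges.** Fix an active $i$. Let $T_i=e_{p_i}^\top H\bar y_i$ and $\eta=\nu(\{\pm z_i\})$. Step 1 gives $\eta<1$. Every $y_{ij}$ is sampled, so the average of $\psi(y_{ij})$ over $j$ is at least $\psi(z_i)$. By (7), this reads
$$(1-\eta)\Big(R^2+\frac{A^2}{n-1}\Big)+36\eta T_i^2\ \ge\ 36(1-\eta)T_i^2+\eta L^2.$$
Here we used that $z_i$ has leverage $L$ whenever $\eta>0$. Cauchy–Schwarz gives $36T_i^2=(z_i^\top Hy_{ij})^2\le L^2$. Hence
$$R^2+\frac{A^2}{n-1}\ge36T_i^2.\tag{9}$$

Let $\kappa_l=s_lb_l/(s_l+b_l)$ and $G_i=\sum_{l\ne i}\kappa_l$. The latter is the conductance from ground to hub avoiding $p_i$. Connectivity gives $G_i+b_i>0$, and the series and parallel rules give
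$$T_i=R\,\frac{G_i}{G_i+b_i},\qquad\frac1R=s_i+\frac{b_iG_i}{G_i+b_i}.\tag{10}$$

**Step 5: two cases.** If some active $i$ has $G_i\ge b_i/2$, then $T_i\ge R/3$, and (9) gives $A\ge R\sqrt{3(n-1)}$.

Otherwise, every active $i$ has $G_i<b_i/2$, so (10) gives $s_i+\frac23G_i\le1/R$. Thus $s_i\le1/R$ and $\sum_l\kappa_l\le s_i+G_i\le3/(2R)$.

- Active prompts with $s_i\le b_i$ have $s_i\le2\kappa_i$. Together they contribute at most $3/R$ to $X$.
- An active prompt with $s_i>b_i$ has $\kappa_i\ge b_i/2>G_i$. There is at most one such prompt.

Hence $X\le4/R$ and $A\ge(n-1)R/4$.

In both cases $L\ge A\ge R\sqrt{n-1}/4$, and (8) proves the lower bound.

**The two-stage value.** Each $K_i$ consists of $n+1$ linearly independent signed pairs, so its isolated optimum is uniform. Under the uniform marginal, $s_i=1/(n+1)$ and $b_i=36/(n(n+1))$. By (7), public edges have leverage at most $2n+1$. The triangle inequality for resistance, applied through the hub, bounds the leverage of $z_i$ by
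$$36\Big(\frac1{s_i}+\frac1n\Big(\frac1{s_i}+\frac1{b_i}\Big)\Big)\le55(n+1)\le55d.\qquad∎$$

## D PROOF OF THEOREM 5

Put $J=\lceil\log_24d\rceil$.

**Lemma 8.** *Let $B\succ0$ and $\tau=L_x(B)>0$. There is a budget $w\ge1/\tau$ at which every best response satisfies*
$$\log\det(B+w\Sigma_\pi)-\log\det B\ge\frac{w\tau}{4J}.$$

*Proof.* Let $g(w)=\min_\pi L_x(B+w\Sigma_\pi)$. Every $\Sigma_\pi\preceq\tau B$, so $g(1/\tau)\ge\tau/2$. A sampler maximizing the determinant on $D_x$ has $L_x(\Sigma_\pi)=\dim D_x$ by first-order optimality. Hence $g(w)\le d/w$, and $g(2^J/\tau)\le\tau/4$. Some $w=2^j/\tau$ with $0\le j<J$ therefore satisfies
$$g(w)-g(2w)\ge\frac{\tau}{4J}.$$

Take any best response at this budget. By (6) and (2), every $S\in\mathcal C_x$ satisfies
$$L_x(B+2wS)\ge g(w)-w\operatorname{tr}(HMH\Sigma_\pi)=g(w)-\frac{\operatorname{tr}(NP)}w.$$
Thus $\operatorname{tr}(NP)\ge w\tau/(4J)$. By (3), the gain in log-determinant is $-\log\det(I-P)\ge\operatorname{tr}P\ge\operatorname{tr}(NP)$. ∎

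While $V$ is singular, the planner gives unit budget to a prompt with infinite loss. Each such step raises the rank.

Afterwards, while $WL(V)>8Jd$, it selects a prompt with loss $\tau=L(V)$ and applies Lemma 8. The potential $\log\det(V/W)$ increases by at least
$$\frac{w\tau}{4J}-\frac{dw}W\ge\frac{w\tau}{8J}\ge\frac1{8J}.$$
The matrix $V/W$ stays in the compact convex hull of $\bigcup_x\mathcal C_x$, so the potential is bounded above. The process therefore stops, with value at most $8Jd$. ∎

## E PROOF OF THEOREM 6

### E.1 A tree family

Take a complete $200$-ary tree with leaves at level $0$ and root at level $r$. A node $u$ at level $t$ owns a block of $k_u=k_t=200^t$ coordinates, with projection $\Pi_u$. The total dimension is $d=(r+1)200^r$.

Each leaf is a prompt. Let $u_0,\dots,u_r$ be its path to the root. Its responses of *type* $T\in\{0,\dots,r\}$ are all vectors
$$z_0+\dots+z_{T-1}+\sqrt2\,z_T,$$
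where $z_t$ is a signed coordinate vector in block $u_t$. For a sampler $\pi$, let $\pi(T)$ be the probability of type $T$, and put
$$\gamma_t(\pi)=2\pi(t)+\sum_{T>t}\pi(T).$$

**Lemma 9.** *Every schedule has, at all times, $V=\sum_u(X_u/k_u)\Pi_u$ for scalars $X_u\ge0$. A step with budget $w$ and sampler $\pi$ raises $X_{u_t}$ by $w\gamma_t(\pi)$. If $\pi(T)>0$ and $t<T$, then after the step*
$$X_{u_T}\le\sqrt2\cdot20^{T-t}X_{u_t}.\tag{11}$$

*Proof.* Suppose inductively that the current matrix $B$ has the stated form. Let $\Gamma$ be the group of signed permutations within the blocks of the funded path. It preserves $B$ and the response set, and acts transitively on each type.

The $\Gamma$-average $\bar\pi$ of $\pi$ is again a best response, by convexity. It has the same type probabilities, and its covariance is $\sum_t\gamma_t(\pi)\Pi_{u_t}/k_t$. Write $\bar V=B+w\Sigma_{\bar\pi}$, let $H$ be its pseudoinverse, and let $X_t$ be its scalars on the path. These are positive because the loss is finite.

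Averaging a certificate for $\bar\pi$ over $\Gamma$ gives another certificate. By Lemma 7, it has the form $M=\sum_t\gamma_t(\nu)\Pi_{u_t}/k_t$. On type $T$, the function $\psi$ equals
$$\sum_{t<T}a_t+2a_T,\qquad a_t:=\frac{\gamma_t(\nu)\,k_t}{X_t^2}.$$
A sampled type $T$ maximizes $\psi$. Comparing it with type $t<T$ gives
$$a_t\le\sum_{t<l<T}a_l+2a_T,$$
and downward induction yields $a_t\le2^{T-t}a_T$. Since $\gamma_0(\nu)\ge1$, we have $a_0>0$, and hence $\gamma_T(\nu)>0$. Also $\gamma_T(\nu)\le2\gamma_t(\nu)$. Therefore
$$X_T^2\le2^{T-t+1}\,200^{T-t}X_t^2,$$
which is (11) for $\bar V$.

It remains to show that $V:=B+w\Sigma_\pi$ equals $\bar V$. Let $E$ be the sum of the path blocks up to the highest sampled type. Both matrices preserve $E$, are positive definite there, and agree on $E^\perp$. We have just shown that $M$ is positive definite on $E$, so $A\mapsto\operatorname{tr}(MA^{-1})$ is strictly convex there. If $V\ne\bar V$, then
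$$L_x(V)\ge\operatorname{tr}(MV^\dagger)>L_x(\bar V)-w\operatorname{tr}\big(HMH(\Sigma_\pi-\Sigma_{\bar\pi})\big)\ge L_x(\bar V).$$
This contradicts the optimality of $\pi$. ∎

### E.2 Counting useful coverage

Consider a schedule with total budget $W$ and finite final loss $L$. Define
$$\lambda=\frac{r+1}{2L},\qquad\Phi=\sum_u\min\{X_u,\lambda k_u\}.$$

**The final potential is large.** Type-$r$ responses give $\sum_tk_t/X_{u_t}\le L$ on every path. A node $u$ lies above $k_u$ leaves, so summing over the leaves yields
$$\sum_uk_u\cdot\frac{k_u}{X_u}\le200^rL=\frac d{2\lambda}.$$
Nodes with $X_u<\lambda k_u$ thus own at most $d/2$ coordinates. At the end, $\Phi\ge\lambda d/2$.

**The potential grows slowly.** Consider one step, with budget $w$. The levels with $\lambda k_t\le w$ add at most $2w$ to $\Phi$ in total, by a geometric sum.

Any other level contributes only if $X_{u_t}<\lambda k_t$ before the step. It then has $X_{u_t}\le3\lambda k_t$ afterwards, and it contributes at most
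$$2w\pi(t)+\sum_{T>t}w\pi(T).$$
The terms $2w\pi(t)$ sum to at most $2w$. Charge each remaining term $w\pi(T)$ to the pair $(v,s)=(u_T,T-t)$.

After any step that places a positive charge on $(v,s)$, inequality (11) gives
$$X_v\le\sqrt2\cdot20^s\cdot3\lambda k_v\,200^{-s}=3\sqrt2\,\lambda k_v\,10^{-s}.$$
The same step raises $X_v$ by at least twice the charge. Since $X_v$ never decreases, the total charge on $(v,s)$ is at most $(3/\sqrt2)\lambda k_v10^{-s}$. Summing over $s\ge1$ and over $v$ gives less than $\lambda d/4$.

Combining the two estimates,
$$\frac{\lambda d}2\le4W+\frac{\lambda d}4,\qquad\text{so}\qquad WL\ge\frac{d(r+1)}{32}.$$

**Other dimensions.** For general $d\ge400$, use the largest tree that fits and add a prompt $\{\pm e_j\}$ for each unused coordinate. Funding these prompts does not affect the tree. The tree occupies at least $d/400$ coordinates, and $d\le400^{r+1}$, so the value is $\Omega(d\log d)$. Theorem 5 gives the matching upper bound. ∎
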